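\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trunc}{trunc}
\newcommand*{\trans}{^{\top}}
\newcommand*{\pinv}{^{\dagger}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\normF}[1]{\lVert#1\rVert_{\mathsf F}}
\newcommand*{\uw}{\bm u}
\newcommand*{\uh}{\bm u_{h}}
\newcommand*{\ux}{\bm u_{x}}
\newcommand*{\epsU}{\varepsilon_{\mathrm U}}
\newcommand*{\epsM}{\varepsilon_{\mathrm M}}
\newcommand*{\epsO}{\varepsilon_{\mathrm{orth}}}
\newcommand*{\tU}{\tilde U}
\newcommand*{\tV}{\tilde V}
\newcommand*{\tS}{\tilde\Sigma}

\title{A mixed precision Gram-based thin SVD with one synchronization
and no restriction on the condition number}
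\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the thin singular value decomposition
(SVD) of an \(m\times n\) floating-point matrix \(A\) that is based on the Gram
matrix, synchronizes once, and needs no assumption on the rank or the condition
number of \(A\). Let \(\uw\) be the working precision and \(\uh\le\uw^2\) a
higher precision. Suppose that \(A\) has no zero row or column, that no overflow
or underflow occurs, and that the dimensions are moderate relative to \(1/\uw\).
Then the computed singular vectors are orthonormal to \(O(\uw)\), and the
relative backward error is \(O(\uw)\) in every row and every column. If \(A\) has
full rank, the singular values have relative errors \(O(\uw)+O(\uh)\kappa(B)\),
where \(B\) is \(A\) scaled to have unit columns. This improves a theorem of
Carson, Ma, and Shao, which restricts \(\kappa(B)\) and whose bounds grow with
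\(\kappa^2(B)\). The cost is \(6mn^2\) flops at precision \(\uh\), plus
\(n\times n\) subproblems in multiword arithmetic whose length is logarithmic in
the dynamic range of \(A\) and in \(1/\uh\). With additional work, the condition
number disappears from the singular value bound as well. We also show that, in
the standard worst-case error model, the dependence of the earlier bounds on
\(\kappa(B)\) cannot be reduced without changing the algorithm.

\medskip\noindent\textbf{Keywords:} singular value decomposition, Gram matrix,
mixed precision, backward stability, high relative accuracy
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let \(A\in\mathbb R^{m\times n}\) with \(m\ge n\), and typically \(m\gg n\). We
consider the computation of the thin singular value decomposition (SVD)
\begin{equation}\label{prob:svd}
  A=U\Sigma V\trans,
\end{equation}
in which \(U\in\mathbb R^{m\times n}\) and \(V\in\mathbb R^{n\times n}\) have
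orthonormal columns and \(\Sigma\) is diagonal and nonnegative. Write \(A=BD\),
where \(D\) is diagonal and \(B\) has unit columns. Demmel and
Veseli\'c~\cite{DV1992} showed that the relative accuracy attainable for the
singular values is governed by \(\kappa(B)\), which can be far smaller than
\(\kappa(A)\).

On a parallel machine it is attractive to obtain~\eqref{prob:svd} from the Gram
matrix \(A\trans A\), because this takes two matrix products and one global
reduction. Building on the mixed precision Cholesky QR algorithm~\cite{YTD2015},
Carson, Ma, and Shao~\cite{CMS2026} form and diagonalize \(A\trans A\) at a higher
precision \(\uh\) and evaluate \(U=A(V\Sigma^{-1})\) at the working precision
\(\uw\). For an eigensolver of Jacobi type, their main
result~\cite[Theorem~1]{CMS2026} gives a rowwise backward error \(O(\uw)\) and the
bounds
\begin{equation}\label{eq:old}
  \frac{\abs{\hat\sigma_i-\sigma_i(A)}}{\sigma_i(A)}\le O(\uw)+O(\uh)\kappa^2(B),
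  \qquad
  \normF{\hat U\trans\hat U-I}\le O(\uw)\kappa(B)+O(\uh)\kappa^2(B).
\end{equation}
Both bounds require \(O(\uw)\kappa(B)+O(\uh)\kappa^2(B)\le1/2\).

The established remedy for the loss of orthogonality is to add stages.
CholeskyQR2 forms two Gram matrices and is analyzed for
\(\kappa(A)\lesssim\uw^{-1/2}\)~\cite{YNYF2015}. Shifted CholeskyQR3 forms three
and is analyzed for \(\kappa(A)\lesssim\uw^{-1}\)~\cite{FKNYY2020}. The recent
analyses of mixed precision preconditioners~\cite{LF2026} and of block SVQB
methods~\cite{WGX2026} also involve several stages and hypotheses on the
conditioning. Randomized methods~\cite{BMM2026,GCI2026,CQRRPT} sketch \(A\) before
they form a Gram matrix. For low-rank approximation, Mary~\cite{M2025} showed that
a single Gram matrix is more reliable than the classical bounds suggest. Outside
this family, higher precision has been used to obtain accurate singular values
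in~\cite{O2009,ZTW2026}. Householder-based TSQR~\cite{DGHL2012} is columnwise
stable for every input and can of course be run at precision \(\uh\), but it gives
up the structure of two matrix products. Moreover, the classical rowwise bounds
for Householder QR require pivoting and contain a growth factor~\cite{CH1998}.

In this paper we keep the matrix products and the single reduction, and we remove
the restriction on \(\kappa(B)\). For \(\uh\le\uw^2\), under the conventions at the
end of this section and a condition that involves only dimensions and precisions,
Theorem~\ref{thm:main} replaces~\eqref{eq:old} by
\begin{equation}\label{eq:new}
  \frac{\abs{\hat\sigma_i-\sigma_i(A)}}{\sigma_i(A)}\le \uw+O(\uh)\kappa(B),
  \qquad
  \normF{\hat U\trans\hat U-I}\le O(\uw).
\end{equation}
It also gives a backward error \(O(\uw)\) that is rowwise and columnwise at the
same time, refers to the three computed factors, and has no growth factor. Only
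the first bound in~\eqref{eq:new} needs full rank. A more expensive choice of
parameters yields every nonzero singular value with relative error at most
\(2\uw\), however ill conditioned \(A\) is (Corollary~\ref{cor:exact}).

These gains have a price. We use \(6mn^2\) flops at precision \(\uh\),
whereas~\cite{CMS2026} uses \(mn^2\) at precision \(\uh\) and \(2mn^2\) at
precision \(\uw\). In addition, our \(n\times n\) subproblems and the reduction use
multiword numbers, whose length depends on the dynamic range of the entries of
\(A\). Our results are error bounds and operation counts; we report no timings.

Several ingredients are borrowed. Exact matrix products by splitting are due to
Ozaki, Ogita, Oishi, and Rump~\cite{OOOR2012}, and exact accumulation in a long
fixed-point format to Kulisch and Miranker~\cite{KM1986}. The two-level
organization is that of TSQR, and our grouping of rows by magnitude is related to
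row sorting~\cite{CH1998}. Thresholding the eigenvalues of a scaled Gram matrix
comes from the SVQB method of Stathopoulos and Wu~\cite{SW2002}, where the small
eigenvalues are raised or dropped. The step that we believe to be new keeps them
unchanged and moves the corresponding part of each row block into \(n\) of its
rows. This preserves the Gram matrix, and hence \(\Sigma\) and \(V\), while the
remaining rows of \(U\) become computable in a fixed precision.

Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:accuracy}
proves the error bounds and shows that~\eqref{eq:old} is sharp in \(\kappa(B)\)
within its error model. Section~\ref{sec:conclusions} concludes.

We use the following conventions. Arithmetic is binary with rounding to nearest,
\(\uh\le\uw\), and overflow and underflow do not occur. The matrix \(A\) is stored
at precision \(\uw\) and has no zero row or column.\footnote{In the full-rank
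setting of~\cite{CMS2026} this is no restriction: there are no zero columns, and
zero rows can be skipped and copied to \(\hat U\).} The Euclidean and spectral
norms are \(\norm{\cdot}\), absolute values and inequalities between matrices are
entrywise, and computed outputs carry a hat. We set \(r_i=\norm{A(i,:)}\),
\(c_j=\norm{A(:,j)}\), and \(D=\diag(c_j)\), with \(\kappa(B)=\infty\) if \(A\) is
rank deficient. The dynamic range \(\rho\) is defined by
\[
  \mu=\min\{\abs{a_{ij}}\colon a_{ij}\ne0\},\qquad \rho=\normF{A}/\mu ,
\]
so that \(\mu\le r_i\), \(\mu\le c_j\), and \(m\le\rho^2\). As in~\cite{CMS2026},
\(O(\uw)\) and \(O(\uh)\) hide low-degree polynomials in the dimensions.

\section{Mixed precision thin SVD algorithm}
\label{sec:algorithm}
The formula \(U=AV\Sigma^{-1}\) amplifies two errors, that of the Gram matrix and
that of the final product. We control them in three steps:
\begin{enumerate}
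\item Group the rows of \(A\) into blocks of rows of similar magnitude.
\item Discard trailing bits so that the Gram matrix of each block is computed
exactly.
\item In each block, move the components that are too small to be normalized by a
matrix product into the first \(n\) rows.
\end{enumerate}

For the first step, each process groups its rows according to
\(\lfloor\log_2\max_j\abs{a_{ij}}\rfloor\). A group may be subdivided at will. After
a row permutation, which we suppress, \(A\) consists of blocks
\(A_b\in\mathbb R^{k_b\times n}\). Let \(k=\max_bk_b\) and
\(G_b=\diag\bigl(\norm{A_b(:,j)}_\infty\bigr)\). By construction,
\begin{equation}\label{eq:G}
  \norm{G_b}\le2r_i\ \text{ for each row \(i\) of block \(b\)},\qquad
  \sum_bG_b^2\le D^2,\qquad \sum_b\norm{G_b}^2\le\normF{A}^2 .
\end{equation}
The method is stated in Algorithm~\ref{alg:main}. Computations on matrices of
order \(n\) use multiword arithmetic with unit roundoff \(\ux\).

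\begin{algorithm}[!tb]
\caption{Thin SVD based on exact Gram matrices}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The row blocks \(A_b\) of \(A\), a number of slices \(s\ge1\), and the
precisions \(\uw\), \(\uh\), \(\ux\).
\ENSURE Factors \(U\), \(\Sigma\), \(V\) of~\eqref{prob:svd} at precision \(\uw\).
\STATE Chop each \(A_b\) to a matrix \(A'_b\) with \(s\) slices, and form
\(M_b=(A'_b)\trans A'_b\) exactly. \label{line:gram}
\STATE Form \(M=\sum_bM_b\) exactly in one global reduction, which also returns
\(\mu\) and an upper estimate of \(\normF{A}\). \label{line:reduce}
\STATE Let \(X_b=A'_bG_b\pinv\). If \(k_b\le n\), set \(Q_b=I\) and \(C_b=A'_b\).
Otherwise apply Algorithm~\ref{alg:complete} to \(X_b\), with
\(H=G_b\pinv M_bG_b\pinv\) and \(\delta=\uw\), to obtain \(Q_b\), \(\Lambda_b\),
\(Z_b\), and set \(C_b=\Lambda_bZ_b\trans G_b\). \label{line:local}
\STATE Let \(C\) be the matrix with row blocks \(C_b\). Apply
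Algorithm~\ref{alg:complete} to \(C\), with \(H=M\) and \(\delta=\uw\mu\), to obtain
\(P\), \(\Sigma\), \(V\). Partition \(P\) into row blocks \(P_b\) conformally with
\(C\). \label{line:global}
\STATE Evaluate the first \(\min\{k_b,n\}\) rows of \(U_b=Q_bP_b\) at precision
\(\ux\). Take the other rows from the product \(A'_bW_b\) at precision \(\uh\),
with \(W_b\) from~\eqref{eq:W} rounded to that precision. \label{line:U}
\STATE Round \(U\), \(\Sigma\), and \(V\) to precision \(\uw\).
\end{algorithmic}
\end{algorithm}

\subsection{Gram matrices in Line~\ref{line:gram} of Algorithm~\ref{alg:main}}
\label{subsec:gram}
Let \(x=x^{(0)}\) be a column of \(A_b\). For \(l=1,\dots,s\), choose a power of two
\(h_l\) and split
\begin{equation}\label{eq:slice}
  \sqrt{\uh}\,\norm{x^{(l-1)}}\le h_l\le4\sqrt{\uh}\,\norm{x^{(l-1)}},\qquad
  y^{(l)}=\trunc\bigl(x^{(l-1)}/h_l\bigr),\qquad x^{(l)}=x^{(l-1)}-h_ly^{(l)} .
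\end{equation}
Here \(\trunc\) rounds toward zero to an integer, and a rough estimate of the norm
suffices to choose \(h_l\). Once a remainder vanishes, all later slices are zero.
The corresponding column of \(A'_b\) is \(\sum_lh_ly^{(l)}=x-x^{(s)}\). The slices
\(y^{(l)}\) of all columns form a \(k_b\times sn\) integer matrix, whose Gram matrix
is computed by one conventional product at precision \(\uh\). We then assemble
\(M_b\) by scaling with the \(h_l\) and adding in a long fixed-point format.

\subsection{Factorization used in Lines~\ref{line:local}
and~\ref{line:global} of Algorithm~\ref{alg:main}}
Algorithm~\ref{alg:complete} normalizes only the directions in which \(X\) has size
at least \(\delta\). It completes them to an orthonormal basis with vectors
supported on the first \(n\) rows. Such vectors always exist, because the range of
an \(n\times d\) matrix has codimension at least \(n-d\). In exact arithmetic,
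\(Q\Lambda Z\trans\) is within \(2\delta\) of \(X\) and has the same Gram matrix as
\(X\). For this reason \(M\) can serve as the Gram matrix of \(C\) in
Line~\ref{line:global}.

\begin{algorithm}[!tb]
\caption{Factorization that preserves the Gram matrix}\label{alg:complete}
\begin{algorithmic}[1]
\REQUIRE The first \(n\) rows \(X_0\) of a matrix \(X\) with \(n\) columns, a
symmetric \(H\approx X\trans X\), and \(\delta>0\).
\ENSURE Factors of \(X\approx Q\Lambda Z\trans\), with \(Q\) in implicit form.
\STATE Compute \(H\approx Z\Lambda^2Z\trans\) at precision \(\ux\), with the
eigenvalues in nonincreasing order and any negative ones replaced by zero.
\STATE Split \(\Lambda=\diag(\Lambda_1,\Lambda_2)\) and \(Z=[Z_1,Z_2]\), where
\(\Lambda_1\) holds the \(d\) diagonal entries that are at least \(\delta\).
\STATE Compute a full Householder QR factorization of
\(X_0Z_1\Lambda_1^{-1}\in\mathbb R^{n\times d}\) at precision \(\ux\). Let \(Y\) be
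the last \(n-d\) columns of its orthogonal factor.
\STATE Return \(\Lambda\), \(Z\), and
\(Q=\Bigl[XZ_1\Lambda_1^{-1},\ \bigl[\begin{smallmatrix}Y\\0\end{smallmatrix}\bigr]\Bigr]\).
\end{algorithmic}
\end{algorithm}

The tall matrices \(X_b\) and \(Q_b\) are never formed. For \(k_b>n\), let \(d_b\),
\(Z_{b,1}\), and \(\Lambda_{b,1}\) be the quantities produced by the call in
Line~\ref{line:local}, let \(P_{b,1}\) be the first \(d_b\) rows of \(P_b\), and set
\begin{equation}\label{eq:W}
  K_b=Z_{b,1}\Lambda_{b,1}^{-1}P_{b,1},\qquad W_b=G_b\pinv K_b .
\end{equation}
Then \(Q_bP_b\) agrees with \(X_bK_b=A'_bW_b\) below its first \(n\) rows. For
\(k_b\le n\) we put \(K_b=W_b=0\).

\subsection{Cost and communication}
To leading order, the products in Lines~\ref{line:gram} and~\ref{line:U} take
\((s^2+2)mn^2\) flops at precision \(\uh\). For each block, the multiword work
consists of \(O(s^2n^2)\) additions and at most one spectral decomposition, one QR
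factorization, and a fixed number of products, all of order \(n\).
Line~\ref{line:global} adds one more call of Algorithm~\ref{alg:complete}. Unless
groups are subdivided, a process has at most \(\log_2\rho+2\) blocks.

Suppose that \(A\) is distributed by rows and that the first process owns at least
\(n\) of them. That process then owns the first \(n\) rows of \(C\), and no other
process needs the matrix \(Y\) of Line~\ref{line:global}. Every process
diagonalizes its own identical copy of \(M\) by the same deterministic code. Hence
Line~\ref{line:reduce} is the only communication. Its messages consist of
\(O(n^2)\) numbers of \(O(\log(\rho/\uw))\) bits; see Lemma~\ref{lem:chop}.

\section{Accuracy}
\label{sec:accuracy}
We first record the errors committed in each step. Section~\ref{subsec:main}
derives the main theorem from these relations, and Section~\ref{subsec:steps}
proves that Algorithm~\ref{alg:main} satisfies them with the values in
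Table~\ref{tab:notation}. Section~\ref{subsec:lower} contains the lower bounds.

Let \(A'\) have the blocks \(A'_b\) and let \(E=A-A'\). The matrices \(M_b\) and \(M\)
are exact, and
\begin{equation}\label{eq:chop}
  \abs{A'}\le\abs{A},\qquad
  \norm{E_b(:,j)}\le\eta\norm{A_b(:,j)},\qquad
  \norm{E_b(:,j)}_\infty\le\eta\norm{A_b(:,j)}_\infty .
\end{equation}
In particular, every entry of \(X_b\) has modulus at most one.

From now on, in each call of Algorithm~\ref{alg:complete}, \(\Lambda\) is the
computed diagonal matrix, while \(Z\) and \(Y\) are matrices with \emph{exactly}
orthonormal columns close to the computed ones. For Line~\ref{line:global} we write
\(\tS\) and \(\tV\) in place of \(\Lambda\) and \(Z\). The matrices \(Q_b\), \(C\), \(P\),
\(K_b\), \(W_b\), and \(\tU_b=Q_bP_b\) are defined from these in exact arithmetic. For
a tolerance
\begin{equation}\label{eq:xi}
  0<\xi\le\uw^4/(2\rho^2),
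\end{equation}
the remaining relations are
\begin{align}
  \norm{X_b\trans X_b-Z_b\Lambda_b^2Z_b\trans}&\le\xi\ \text{ if }k_b>n,\qquad
  \norm{M-\tV\tS^2\tV\trans}\le\xi\normF{A}^2,\label{eq:eig}\\
  \norm{Y\trans X_0Z_1\Lambda_1^{-1}}&\le\xi\quad
  \text{in each call of Algorithm~\ref{alg:complete}},\label{eq:Y}\\
  \hat\Sigma&=\tS\Phi,\quad\text{\(\Phi\) diagonal},\quad\norm{\Phi-I}\le\uw,
  \label{eq:S}\\
  \abs{\hat V-\tV}&\le\uw\abs{\tV}+N_V,\label{eq:V}\\
  \abs{\hat U_b-\tU_b}&\le\uw\abs{\tU_b}+\epsU\abs{A'_b}\abs{W_b}+N_b,\label{eq:U}
\end{align}
where \(N_V\) and \(N_b\) are nonnegative, \(\normF{N_V}\le\xi\), and
\(\sum_b\normF{N_b}^2\le\xi^2\).

\begin{table}[!tb]
\centering
\caption{Parameters of the error analysis, with
\(\gamma_j=j\uh/(1-j\uh)\).}\label{tab:notation}
\small
\begin{tabular}{cccc}
\hline
Parameter & Origin & Value & Justification\\
\hline
\(\eta\) & chopping of \(A\) & \((16k\uh)^{s/2}\), or \(0\) if \(A'=A\)
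 & Lemma~\ref{lem:chop}\\
\(\xi\) & problems of order \(n\) & any value in~\eqref{eq:xi}, using
\(O(\log(1/\xi))\) bits & Lemma~\ref{lem:small}\\
\(\epsU\) & product \(A'_bW_b\) & \((1+\uw)\gamma_{n+1}\) & Lemma~\ref{lem:small}\\
\hline
\end{tabular}
\end{table}

\subsection{Accuracy of Algorithm~\ref{alg:main}}
\label{subsec:main}
The following property of Algorithm~\ref{alg:complete} is used at both levels.

\begin{lemma}\label{lem:complete}
Let \(\uw\le1/20\). If \(\norm{X\trans X-Z\Lambda^2Z\trans}\le\uw^2\delta^2\) and
\(\norm{Y\trans X_0Z_1\Lambda_1^{-1}}\le\uw^2\), then
\[
  \norm{Q\trans Q-I}\le2\uw^2\quad\text{and}\quad
  \norm{Q\Lambda Z\trans-X}\le2.01\,\delta .
\]
\end{lemma}

\begin{proof}
Partition \(Q=[Q_1,Q_2]\) as in Algorithm~\ref{alg:complete}. Since
\(\norm{\Lambda_1^{-1}}\le1/\delta\), the matrix
\[
  Q_1\trans Q_1-I
  =\Lambda_1^{-1}Z_1\trans(X\trans X-Z\Lambda^2Z\trans)Z_1\Lambda_1^{-1}
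\]
has norm at most \(\uw^2\). Also \(Q_2\trans Q_2=I\) and
\(Q_2\trans Q_1=Y\trans X_0Z_1\Lambda_1^{-1}\). Thus the block diagonal and the
off-diagonal part of \(Q\trans Q-I\) each have norm at most \(\uw^2\). The second
bound follows from \((Q\Lambda Z\trans-X)Z=[0,\ Q_2\Lambda_2-XZ_2]\), because
\(\norm{Q_2\Lambda_2}\le\delta\) and \(\norm{XZ_2}^2\le(1+\uw^2)\delta^2\).
\end{proof}

\begin{theorem}\label{thm:main}
Let \(A\in\mathbb R^{m\times n}\), \(m\ge n\), be of any rank and have no zero row or
column. Let \(\hat U\), \(\hat\Sigma=\diag(\hat\sigma_i)\), \(\hat V\) be computed by
Algorithm~\ref{alg:main}, and let~\eqref{eq:chop}--\eqref{eq:U} hold. Define
\(\varepsilon_1=\sqrt n\,\eta+\rho\sqrt\xi\),
\[
  \chi=\begin{cases}
  2\kappa(B)&\text{if }(\uw+\varepsilon_1)\kappa(B)\le1/2,\\
  1/\uw&\text{otherwise,}\end{cases}
  \qquad\text{and}\qquad
  \omega=\sqrt n\,\uw+n\sqrt k\,\epsU\chi ,
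\]
so that \(\chi\le1/\uw\) for every \(A\). If
\begin{equation}\label{eq:assump}
  \omega+\sqrt n\,\eta\le1/20,
\end{equation}
then
\begin{equation}\label{eq:orth}
  \normF{\hat U\trans\hat U-I}\le3\omega,\qquad
  \normF{\hat V\trans\hat V-I}\le3\sqrt n\,\uw,
\end{equation}
and \(\hat U\hat\Sigma\hat V\trans=A+\Delta A\), where for all \(i\) and \(j\)
\begin{align}
  \norm{\Delta A(i,:)}&\le
  \bigl((3\sqrt n+8)\uw+5n\epsU+2\sqrt n\,\eta\bigr)\norm{A(i,:)},\label{eq:row}\\
  \norm{\Delta A(:,j)}&\le(2\omega+7\uw+\eta)\norm{A(:,j)}.\label{eq:col}
\end{align}
If \(A\) has full column rank, then in addition
\begin{equation}\label{eq:sv}
  \frac{\abs{\hat\sigma_i-\sigma_i(A)}}{\sigma_i(A)}
  \le\uw+(1+\uw)\varepsilon_1\kappa(B),\qquad i=1,\dots,n .
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:assump} we have \(\sqrt n\,\uw+\sqrt n\,\eta\le1/20\), which we use
throughout to simplify constants. From~\eqref{eq:chop} and~\eqref{eq:eig},
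\(\norm{\tS}\le2\normF{A}=2\rho\mu\). Hence~\eqref{eq:xi} gives
\begin{equation}\label{eq:tiny}
  \xi\le0.01\uw,\qquad \xi\norm{\tS}\le0.01\uw\mu .
\end{equation}

\paragraph{Proof of the relative accuracy of the singular values}
Let \(x\in\mathbb R^n\). By~\eqref{eq:eig}, the inequality
\(\abs{\alpha-\beta}^2\le\abs{\alpha^2-\beta^2}\) for \(\alpha,\beta\ge0\), and
\(\mu\norm{x}\le\norm{Dx}\),
\[
  \bigl\lvert\norm{\tS\tV\trans x}-\norm{A'x}\bigr\rvert
  \le\sqrt\xi\,\normF{A}\norm{x}\le\rho\sqrt\xi\,\norm{Dx}.
\]
By~\eqref{eq:chop}, \(\norm{Ex}\le\normF{ED^{-1}}\norm{Dx}\le\sqrt n\,\eta\norm{Dx}\).
Therefore
\begin{equation}\label{eq:embed}
  \bigl\lvert\norm{\tS\tV\trans x}-\norm{Ax}\bigr\rvert\le\varepsilon_1\norm{Dx}.
\end{equation}
If \(A\) has full rank, then \(\norm{Dx}\le\kappa(B)\norm{Ax}\), since
\(\norm{B}\ge1\). The minimax characterization of singular values now gives
\(\abs{\tS_{ii}-\sigma_i(A)}\le\varepsilon_1\kappa(B)\sigma_i(A)\),
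and~\eqref{eq:sv} follows from~\eqref{eq:S}.

\paragraph{The factorization before the final rounding}
For \(k_b>n\) we have
\(C_b\trans C_b-M_b=G_b(Z_b\Lambda_b^2Z_b\trans-X_b\trans X_b)G_b\), and for
\(k_b\le n\) this difference is zero. By~\eqref{eq:G}, \eqref{eq:eig},
and~\eqref{eq:xi},
\[
  \norm{C\trans C-\tV\tS^2\tV\trans}\le2\xi\normF{A}^2\le\uw^2(\uw\mu)^2 .
\]
As \(\xi\le\uw^4\), Lemma~\ref{lem:complete} applies to every call of
Algorithm~\ref{alg:complete}. With \(\mathcal Q=\diag(Q_b)\) and \(X_bG_b=A'_b\), it
yields \(\norm{\mathcal Q\trans\mathcal Q-I}\le2\uw^2\),
\(\norm{P\trans P-I}\le2\uw^2\), and
\begin{equation}\label{eq:F}
  Q_bC_b=A'_b+F_bG_b,\quad\norm{F_b}\le2.01\uw,\qquad
  P\tS\tV\trans=C+T,\quad\norm{T}\le2.01\uw\mu .
\end{equation}
Consequently \(\tU=\mathcal QP\) satisfies
\begin{equation}\label{eq:tU}
  \norm{\tU\trans\tU-I}\le(1+2\uw^2)2\uw^2+2\uw^2\le4.01\uw^2,
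\end{equation}
and all singular values of \(\mathcal Q\), \(P\), and \(\tU\) lie in \([0.99,1.01]\).

Set \(\tilde A=\tU\tS\tV\trans\). By~\eqref{eq:F}, \(\tilde A-A\) is the sum of
\(-E\), the matrix with row blocks \(F_bG_b\), and \(\mathcal QT\). By~\eqref{eq:G}
and~\eqref{eq:chop}, the \(i\)-th rows of these three matrices have norms at most
\(2\sqrt n\,\eta r_i\), \(4.02\uw r_i\), and \(2.04\uw\mu\). Their \(j\)-th columns
have norms at most \(\eta c_j\), \(2.01\uw c_j\), and \(2.04\uw\mu\). Thus
\begin{equation}\label{eq:tA}
  \norm{(\tilde A-A)(i,:)}\le(2\sqrt n\,\eta+6.1\uw)r_i,\qquad
  \norm{(\tilde A-A)(:,j)}\le(\eta+4.1\uw)c_j .
\end{equation}
In particular, with \(e_j\) the \(j\)-th unit vector,
\begin{equation}\label{eq:factors}
  \norm{\tU(i,:)\tS}=\norm{\tilde A(i,:)}\le1.31r_i,\qquad
  \norm{\tS\tV\trans e_j}\le\norm{\tilde A(:,j)}/0.99\le1.22c_j .
\end{equation}

\paragraph{Proof of orthonormality}
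We claim that
\begin{equation}\label{eq:K}
  \sum_b\normF{K_b}^2\le(1.01)^2n\chi^2 .
\end{equation}
Since \(\norm{\Lambda_{b,1}^{-1}}\le1/\uw\), the sum is at most
\(\normF{P}^2/\uw^2\), which settles the case \(\chi=1/\uw\). Now let
\((\uw+\varepsilon_1)\kappa(B)\le1/2\). Then~\eqref{eq:embed} gives
\[
  \norm{\tS\tV\trans x}\ge\bigl(1/\kappa(B)-\varepsilon_1\bigr)\norm{Dx}
  \ge\norm{Dx}/\chi\ge\uw\mu\norm{x}.
\]
Hence \(\norm{D\tV\tS^{-1}}\le\chi\), and no direction falls below the threshold in
Line~\ref{line:global}. So \(P=C\tV\tS^{-1}\), and
\(K_b=Z_{b,1}Z_{b,1}\trans G_b\tV\tS^{-1}\) for \(k_b>n\). By~\eqref{eq:G}, the sum
in~\eqref{eq:K} is at most \(\normF{D\tV\tS^{-1}}^2\le n\chi^2\). This proves the
claim.

We have \(\abs{A'_b}\abs{W_b}=\abs{X_b}\abs{K_b}\) and \(\normF{X_b}\le\sqrt{kn}\).
From~\eqref{eq:V}, \eqref{eq:U}, \eqref{eq:tiny}, and~\eqref{eq:K} we obtain
\begin{equation}\label{eq:dist}
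  \normF{\hat U-\tU}\le1.01\sqrt n\,\uw+1.01\,n\sqrt k\,\epsU\chi+\xi\le1.02\,\omega,
  \qquad \normF{\hat V-\tV}\le1.01\sqrt n\,\uw .
\end{equation}
Together with~\eqref{eq:tU}, this gives
\begin{align*}
  \normF{\hat U\trans\hat U-I}&\le4.01\sqrt n\,\uw^2+2(1.01)(1.02\,\omega)
  +(1.02\,\omega)^2\le3\omega,\\
  \normF{\hat V\trans\hat V-I}&\le2.02\sqrt n\,\uw+(1.01\sqrt n\,\uw)^2
  \le3\sqrt n\,\uw .
\end{align*}

\paragraph{Proof of the rowwise backward error bound}
Let row \(i\) belong to block \(b\). If \(k_b>n\), then by~\eqref{eq:F} the matrix
\(P_{b,1}\tS\tV\trans\) equals \(\Lambda_{b,1}Z_{b,1}\trans G_b\) plus a submatrix of
\(T\). Hence
\[
  \norm{K_b\tS}\le\norm{G_b}+\norm{T}/\uw\le4.01r_i ,
\]
and this is trivial if \(k_b\le n\). A row of \(X_b\) has norm at most \(\sqrt n\), so
each row of \(\abs{X_b}\abs{K_b}\tS\) has norm at most
\(\sqrt n\,\normF{K_b\tS}\le4.01nr_i\). By~\eqref{eq:U}, \eqref{eq:tiny},
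and~\eqref{eq:factors},
\[
  \norm{(\hat U-\tU)(i,:)\tS}\le(1.32\uw+4.01n\epsU)r_i .
\]
By~\eqref{eq:S} and~\eqref{eq:dist},
\(\norm{\Phi\hat V\trans-\tV\trans}\le2.07\sqrt n\,\uw\), and so
\(\norm{\Phi\hat V\trans}\le1.11\). We insert these bounds, \eqref{eq:tA},
and~\eqref{eq:factors} into
\[
  \Delta A=(\hat U-\tU)\tS\,\Phi\hat V\trans
  +\tU\tS(\Phi\hat V\trans-\tV\trans)+(\tilde A-A).
\]
The result is
\[
  \norm{\Delta A(i,:)}\le\bigl(1.11(1.32\uw+4.01n\epsU)+2.72\sqrt n\,\uw
  +2\sqrt n\,\eta+6.1\uw\bigr)r_i ,
\]
which implies~\eqref{eq:row}.

\paragraph{Proof of the columnwise backward error bound}
Let
\[
  f_j=(\hat\Sigma\hat V\trans-\tS\tV\trans)e_j
  =\Phi\tS(\hat V-\tV)\trans e_j+(\Phi-I)\tS\tV\trans e_j .
\]
The entrywise bound~\eqref{eq:V}, with~\eqref{eq:tiny} and~\eqref{eq:factors}, gives
\(\norm{\tS(\hat V-\tV)\trans e_j}\le1.23\uw c_j\). Hence
\(\norm{f_j}\le2.52\uw c_j\) and \(\norm{\hat\Sigma\hat V\trans e_j}\le1.35c_j\).
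Finally,
\[
  \Delta Ae_j=(\hat U-\tU)\hat\Sigma\hat V\trans e_j+\tU f_j+(\tilde A-A)e_j ,
\]
so~\eqref{eq:tA} and~\eqref{eq:dist} give
\(\norm{\Delta Ae_j}\le(1.38\,\omega+2.55\uw+\eta+4.1\uw)c_j\). This
implies~\eqref{eq:col}.
\end{proof}

\begin{remark}\label{rem:main}
Let \(\uh\le\uw^2\), \(s=2\), and \(\xi=\uh^2/(2\rho^2)\). Then the multiword numbers
have \(O(\log(\rho/\uh))\) bits, and~\eqref{eq:assump} follows from
\[
  \sqrt n\,\uw+n\sqrt k\,(1+\uw)\gamma_{n+1}/\uw+16\sqrt n\,k\uh\le1/20 .
\]
This condition involves only dimensions and precisions. For IEEE single and double
precision it holds, for example, when \(n\le128\) and \(k\le2^{20}\). Since
\(\epsU\chi\le\epsU/\uw=O(\uw)\), the bounds~\eqref{eq:orth}--\eqref{eq:col} are all
\(O(\uw)\), and~\eqref{eq:sv} becomes
\[
  \frac{\abs{\hat\sigma_i-\sigma_i(A)}}{\sigma_i(A)}
  \le\uw+18\sqrt n\,k\,\uh\,\kappa(B).
\]
This is~\eqref{eq:new}. For comparison, the corresponding term
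in~\cite[Theorem~1]{CMS2026} is about \(4n^2m\,\uh\kappa^2(B)\) when the standard
bound for the Gram matrix is inserted.
\end{remark}

\begin{remark}
With \(s=1\), the Gram matrices take \(mn^2\) flops, as in~\cite{CMS2026}, and
\(\eta=4\sqrt{k\uh}\). If \(\uh\le\uw^2\) and~\eqref{eq:assump} holds, the loss of
orthogonality and both backward errors are still \(O(\uw)\) for any rank and
condition number. The bound~\eqref{eq:sv} weakens to \(O(\uw)\kappa(B)\).
\end{remark}

\subsection{Accuracy of the individual steps}
\label{subsec:steps}
We now verify~\eqref{eq:chop}--\eqref{eq:U}. Let \(\nu\) be the unit in the last
place of \(\mu\). Then \(\nu>\uw\mu\), and \(A/\nu\) is an integer matrix. The first
lemma is a variant of the error-free splitting in~\cite{OOOR2012}.

\begin{lemma}\label{lem:chop}
The procedure of Section~\ref{subsec:gram} computes \(M_b\) exactly, \(A'\) is
representable at precision \(\uw\), and~\eqref{eq:chop} holds with
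\(\eta=(16k\uh)^{s/2}\). The entries of \(M/\nu^2\) are integers of modulus at most
\((\rho/\uw)^2\). If \((16k\uh)^{s/2}\le\uw/\rho\), then \(A'=A\).
\end{lemma}

\begin{proof}
Each step of~\eqref{eq:slice} separates the binary digits of weight at least
\(h_l\) from the others, and is therefore exact. An entry of \(A'\) thus consists of
leading digits of the corresponding entry of \(A\). So \(A'\) is representable,
\(\abs{A'}\le\abs{A}\), and \(A'/\nu\) and \(E/\nu\) are integer matrices. The claim on
\(M\) follows from \(\normF{A'}/\nu\le\rho/\uw\).

Every slice satisfies \(\norm{y^{(l)}}\le\uh^{-1/2}\). By the Cauchy--Schwarz
inequality, each product and each partial sum in an inner product of two slices is
an integer of modulus at most \(1/\uh\). Such integers are representable at
precision \(\uh\), so no rounding occurs in any order of summation.

Next,
\(\norm{x^{(l)}}_\infty\le4\sqrt{\uh}\,\norm{x^{(l-1)}}\). Applying
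\(\norm{z}\le\sqrt k\,\norm{z}_\infty\) to the left or to the right side shows that
both norms of the remainder are multiplied by at most \(4\sqrt{k\uh}\) in each step.
This proves~\eqref{eq:chop}. If \(\eta\le\uw/\rho\), the entries of \(E\) are
multiples of \(\nu\) of modulus at most \(\eta\normF{A}\le\uw\mu<\nu\), so \(E=0\).
\end{proof}

For the small problems we rely on two standard results, in which \(p\) is a
polynomial of low degree. For symmetric \(H\), the symmetric QR algorithm returns a
diagonal \(\hat S\) and a matrix \(\hat Z\) such that, for some orthogonal \(Z\),
\begin{equation}\label{eq:stdeig}
  \norm{H-Z\hat SZ\trans}\le p(n)\ux\norm{H},\qquad\norm{\hat Z-Z}\le p(n)\ux ;
\end{equation}
see~\cite[Section~4.7.1]{LAPACK}.\footnote{An additional factor \(\log(1/\ux)\) for
the number of iterations would not affect Lemma~\ref{lem:small}.} For
\(J\in\mathbb R^{n\times d}\) with \(d\le n\), Householder QR returns an upper
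trapezoidal \(\hat R\) and a matrix \(\hat\Theta\) such that, for some orthogonal
\(\Theta\),
\begin{equation}\label{eq:stdqr}
  \norm{J-\Theta\hat R}\le p(n)\ux\norm{J},\qquad
  \norm{\hat\Theta-\Theta}\le p(n)\ux ;
\end{equation}
see~\cite[Section~19.3]{H2002}. Both statements are normwise, so no Jacobi method
is needed.

\begin{lemma}\label{lem:small}
Let \(\xi\) satisfy~\eqref{eq:xi} and let \((n+1)\uh\le1/2\). Multiword numbers of
\(O(\log(1/\xi))\) bits, with a constant independent of \(A\) and its dimensions,
suffice for~\eqref{eq:eig}--\eqref{eq:U} to hold with
\(\epsU=(1+\uw)\gamma_{n+1}\).
\end{lemma}

\begin{proof}
After scaling by a power of two we may assume \(1\le\normF{A}<2\), so that
\(\mu\ge1/\rho\). Call a quantity \emph{moderate} if its norm is bounded by a fixed
power of \(\rho/\uw\), and \emph{negligible} if its norm is bounded by \(\ux\) times
such a power. The dimensions and the number of blocks are at most \(\rho^2\). The
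matrices \(A'_b\), \(G_b\), \(G_b\pinv\), \(X_b\), and \(M\) are moderate.

Each input \(H\) of Algorithm~\ref{alg:complete} differs negligibly from
\(X_b\trans X_b\) or \(M\), and these matrices are moderate and positive
semidefinite. Define \(Z\) by~\eqref{eq:stdeig}. Replacing negative eigenvalues by
zero and rounding the square roots changes \(\hat S\) negligibly. Hence both
residuals in~\eqref{eq:eig} are negligible, and \(\Lambda_b\) and \(\tS\) are
moderate. The thresholds give \(\norm{\Lambda_{b,1}^{-1}}\le1/\uw\) and, for the
retained part of \(\tS\), \(\norm{\tS_1^{-1}}\le\rho/\uw\).

Every other matrix evaluated at precision \(\ux\) is assembled from sums of products
of a bounded number of factors. These factors are submatrices or transposes of the
moderate matrices just listed and of the matrices \(Z\) and \(Y\). If the factors are
available with negligible errors, then so is the result. We apply this observation
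in the order in which the algorithm proceeds. The input \(J\) of each QR
factorization differs negligibly from \(X_0Z_1\Lambda_1^{-1}\). Define \(Y\) as the
last \(n-d\) columns of \(\Theta\) in~\eqref{eq:stdqr}. Then \(Y\) is available with a
negligible error, and \(Y\trans\Theta\hat R=0\) shows that the left side
of~\eqref{eq:Y} is negligible. It follows that \(C_b\), \(P_b\), \(W_b\), and the first
\(\min\{k_b,n\}\) rows of \(\tU_b\) are all obtained with negligible errors.

Rounding \(W_b\) and multiplying at precision \(\uh\) contributes at most
\(\gamma_{n+1}\abs{A'_b}\abs{W_b}\) plus a negligible
term~\cite[Section~3.5]{H2002}. Rounding to precision \(\uw\) then
gives~\eqref{eq:S}--\eqref{eq:U} with negligible \(N_V\) and \(N_b\). All required
tolerances are therefore met when \(\ux\le\xi(\uw/\rho)^c\) for a fixed \(c\). Since
\(\rho/\uw\le1/\xi\), this takes \(O(\log(1/\xi))\) bits.
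\end{proof}

The thresholds in Algorithm~\ref{alg:main} do not affect \(\Sigma\). We can thus
remove the last occurrence of \(\kappa(B)\) without raising the precision of the
product in Line~\ref{line:U}.

\begin{corollary}\label{cor:exact}
Let \(A\) be as in Theorem~\ref{thm:main}, and assume \(16k\uh<1\) and
\(\sqrt n\,\uw+n\sqrt k\,\epsU/\uw\le1/20\). Continue~\eqref{eq:slice} until all
remainders vanish, and take \(\xi=\frac12(\uw/\rho)^{2n+2}\). This requires
\[
  s\le\biggl\lceil\frac{2\log(\rho/\uw)}{\log(1/(16k\uh))}\biggr\rceil
\]
slices and multiword numbers of \(O(n\log(\rho/\uw))\) bits.
Then~\eqref{eq:orth}--\eqref{eq:col} hold with \(\eta=0\), and
\[
  \abs{\hat\sigma_i-\sigma_i(A)}\le2\uw\,\sigma_i(A)\qquad
  \text{whenever }\sigma_i(A)\ne0 .
\]
Moreover, with \(\tau=\normF{A}(\uw/\rho)^n\), we have \(\sigma_i(A)=0\) if and only
if \(\hat\sigma_i<\tau/2\).
\end{corollary}

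\begin{proof}
The counts follow from Lemmas~\ref{lem:chop} and~\ref{lem:small}, and
Theorem~\ref{thm:main} applies with \(\eta=0\). Let \(A\) have rank \(\ell\). The
product \(\prod_{i\le\ell}(\sigma_i(A)/\nu)^2\) is, up to sign, a nonzero coefficient
of the characteristic polynomial of the integer matrix \(A\trans A/\nu^2\). It is
therefore at least one, and
\(\sigma_\ell(A)\ge\nu^\ell/\normF{A}^{\ell-1}\ge\tau\). By~\eqref{eq:eig} and Weyl's
inequality, \(\abs{\tS_{ii}-\sigma_i(A)}\le\sqrt\xi\,\normF{A}\le\uw\tau/\sqrt2\).
With~\eqref{eq:S}, this gives the stated error bound and
\(\hat\sigma_i\ge0.9\tau\) for \(i\le\ell\), and it gives \(\hat\sigma_i\le\uw\tau\) for
\(i>\ell\).
\end{proof}

\subsection{Lower bounds for methods based on a rounded Gram matrix}
\label{subsec:lower}
One may ask whether a finer analysis of the algorithm in~\cite{CMS2026} would give
the same improvement. We show that the standard error model excludes this. In this
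subsection the inputs are real matrices, and every error allowed by the model may
occur.

Let \(q\) be a positive even integer. Let \(x\in\mathbb R^{2q}\) have all entries equal
to \((2q)^{-1/2}\). Let \(y\in\mathbb R^{2q}\) have \(q\) zeros followed by \(q\)
entries \(\pm q^{-1/2}\) of alternating sign. With
\(z_1=[1,1]\trans/\sqrt2\) and \(z_2=[1,-1]\trans/\sqrt2\), define
\[
  A_\sigma=xz_1\trans+\sigma yz_2\trans .
\]
For \(0<\sigma<1\), this matrix has singular values \(1\) and \(\sigma\) and columns of
equal norm, so \(\kappa(B)=1/\sigma\). Consider a method that selects \(\Sigma\), \(V\),
a matrix \(W\), and the first \(q\) rows of \(U\), and takes the other rows of \(U\) from
\(AW+\Delta U\), where \(\abs{\Delta U}\le\epsU\abs{A}\abs{W}\).

\begin{theorem}\label{thm:lower}
Let \(0<\sigma\le1/4\). Suppose that on input \(A_\sigma\), for all admissible errors,
such a method achieves \(\norm{U\Sigma V\trans-A_\sigma}\le\sigma/4\) and
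\(\norm{U\trans U-I}\le\epsO\le1/2\).
\begin{enumerate}
\item[(a)] Then \(\epsO\ge\epsU/(25\sigma)\).
\item[(b)] Suppose further that the selections are a deterministic function of the
first \(q\) rows of \(A\) and of a matrix \(\hat M\) with
\(\abs{\hat M-A\trans A}\le\epsM\abs{A}\trans\abs{A}\), where \(\epsM\le\sigma^2\).
Suppose also that the orthogonality guarantee holds on input \(A_{\sigma'}\), where
\(\sigma'=(\sigma^2+\epsM/2)^{1/2}\). Then \(\epsO\ge\epsM/(25\sigma^2)\). Moreover,
for some admissible \(\hat M\), the smaller singular value of one of the two inputs
is returned with relative error at least \(\epsM/(10\sigma^2)\).
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(U\) be the output for \(A_\sigma\) with \(\Delta U=0\) and, in case~(b), with
\(\hat M=A_\sigma\trans A_\sigma\). Put \(w=\Sigma V\trans z_2\) and write
\(Ww=\alpha z_1+\beta z_2\). The last \(q\) entries of \(Uw\) are those of
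\(\alpha x+\beta\sigma y\), so \(y\trans Uw=\beta\sigma\). The backward error bound
gives \(\norm{Uw-\sigma y}\le\sigma/4\). Hence \(\beta\ge3/4\) and
\(\norm{w}^2\le2\norm{Uw}^2\le25\sigma^2/8\). Any output \(U'\) that meets the
orthogonality guarantee therefore satisfies
\begin{equation}\label{eq:gap}
  \norm{U'w}^2-\norm{Uw}^2\le2\epsO\norm{w}^2\le\tfrac{25}{4}\sigma^2\epsO .
\end{equation}

For~(a), choose the signs in the last \(q\) rows of \(\Delta U\) so that
\((\Delta Uw)_i\) has modulus \(\epsU(\abs{A_\sigma}\abs{W}\abs{w})_i\) and the sign of
\((Uw)_i\). Every entry of \(A_\sigma\) is at least \(1/(4\sqrt q)\), and
\(\norm{Ww}_1\ge\beta\). So this modulus is at least \(\epsU\beta/(4\sqrt q)\). Also
\(\sum_{i>q}\abs{(Uw)_i}\ge\sqrt q\,y\trans Uw=\sqrt q\,\beta\sigma\). For the
resulting output \(U'\), the left side of~\eqref{eq:gap} is at least
\(\epsU\beta^2\sigma/2\ge9\epsU\sigma/32\). This proves~(a).

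For~(b), the entries of \(A_{\sigma'}\trans A_{\sigma'}-A_\sigma\trans A_\sigma\) have
modulus \(\epsM/4\), while those of \(\abs{A_{\sigma'}}\trans\abs{A_{\sigma'}}\) are at
least \((1-\sigma'^2)/2\ge1/4\). Thus the same \(\hat M\) is admissible for
\(A_{\sigma'}\). The first \(q\) rows of the two inputs agree, so the method makes the
same selections. Let \(U'\) be the output for \(A_{\sigma'}\) with \(\Delta U=0\). Since
\(x\trans y=0\), the left side of~\eqref{eq:gap} equals
\(\beta^2(\sigma'^2-\sigma^2)\ge9\epsM/32\), which gives the bound on \(\epsO\).
Finally, a single number approximates one of \(\sigma\) and \(\sigma'\) with relative
error at least
\[
  \frac{\sigma'-\sigma}{\sigma'+\sigma}=\frac{\epsM}{2(\sigma+\sigma')^2}
  \ge\frac{\epsM}{10\sigma^2},
\]
where we used \(\sigma'\le\sqrt{3/2}\,\sigma\).
\end{proof}

\begin{remark}
The algorithm of~\cite{CMS2026} is of this type, with \(W=\hat V\hat\Sigma^{-1}\),
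\(\epsM\) of order \(\uh\), and \(\epsU\) of order \(\uw\). Within this model, none of
the three terms of~\eqref{eq:old} that contain \(\kappa(B)\) can be improved in its
dependence on \(\kappa(B)\). This includes the term \(O(\uw)\kappa(B)\), which is
present in~\cite[Theorem~1]{CMS2026} although it is not displayed
in~\cite[Remark~1]{CMS2026}. Taking \(\sigma\) to be a suitable multiple of \(\uw\)
shows that a method of this type needs \(\epsU=O(\uw^2)\) and \(\epsM=O(\uw^3)\) in
order to achieve backward error and loss of orthogonality \(O(\uw)\) on all inputs.
Algorithm~\ref{alg:main} meets the first requirement with \(\uh=\uw^2\). It escapes
the second because it rounds \(A\) rather than \(A\trans A\).
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
A thin SVD can be computed from Gram matrices with one synchronization and without
any hypothesis on the rank or the condition number. With \(\uh\le\uw^2\), under our
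standing conventions and the dimension condition of Remark~\ref{rem:main}, the
singular vectors are orthonormal to \(O(\uw)\) and the backward error is \(O(\uw)\)
both rowwise and columnwise. For full-rank matrices, the error bound for the
singular values is linear rather than quadratic in \(\kappa(B)\). More slices and
longer multiword numbers make it independent of \(\kappa(B)\).

Our analysis leaves open whether the multiword length in Remark~\ref{rem:main} can
be made independent of the dynamic range. It also remains to be measured how much
of the speedup reported in~\cite{CMS2026} survives the additional arithmetic.

\end{document}
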